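# On the Rate at which Targeted Punishments Lose Effectiveness in Epidemic Dissemination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vilaça and Rodrigues showed that punishing a free-rider in an epidemic protocol can become ineffective at high reliability unless all its in-neighbors take part. They left open how fast this happens, and suggested that a majority of punishers may often be enough. We answer both questions for *targeted* punishments, a class that contains all their strategies under private monitoring and under direct reciprocity.

Fix a graph and a monitor, and require forwarding probabilities of at least a constant $\delta\le 1/2$. The least benefit-to-cost ratio that sustains miss probability $q$ is $\Theta(q^{-\alpha})$, where $\alpha$ is the value of a zero-sum game on spanning trees. The exception is $\alpha=1$, where no ratio is enough. The lower bound is $\delta q^{-\alpha}$, with no loss in the size of the graph. We also find a sharp threshold for $n$ nodes, $q=n^{-c}$ with $c>1$, and source fanout at most $n/2$. Suppose each in-neighbor monitors at most a fraction $\theta$ of a node's traffic. If $\theta<1-1/c$, every topology needs a polynomially large ratio. If $\theta>1-1/c$, uniform gossip with a suitable monitor has nearly optimal effectiveness.

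**Keywords:** Epidemic Dissemination, Game Theory, Percolation, Arborescences.

## 1 Introduction

Epidemic protocols are reliable because each node can receive a message along many paths. When nodes are rational, this redundancy works against the protocol. A node that stops forwarding saves bandwidth, and it loses almost nothing if only a few of its suppliers retaliate.

Vilaça and Rodrigues [1] modeled this conflict as a repeated game. They measure the effectiveness of a punishing strategy by the benefit-to-cost ratios for which it is an equilibrium, and they quantify two extremes. If only the victim punishes and forwarding probabilities are small, then missing a message with probability $q$ requires a ratio of about $1/q$. If all in-neighbors punish, a ratio close to the fanout is enough. Between the extremes, they prove that on redundant graphs the effectiveness vanishes as all probabilities tend to 1. They note that the rate of this decay remains to be studied, and that a majority of punishers might suffice in practice [1, Section 5.7].

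This paper determines the best rate, when the designer may choose the forwarding probabilities. We consider *targeted* punishments, which leave intact the routes that reach a defector through uninformed in-neighbors. Under private monitoring and under direct reciprocity, every punishing strategy of [1] is targeted. For this class, we prove the following.

- **A decomposition of epidemics.** Suppose every node misses a message with probability at most $q$. Then there is one random spanning tree such that, for every node and every set of punishers, the punished node's miss probability is at most $q^x$. Here $x$ is the probability that its parent is not a punisher (Theorem 6).

- **The exact rate.** Let a designer choose a spanning tree, and let an opponent choose a link $(i,j)$. The opponent wins if the parent of $i$ does not hear the accusations made by $j$. Let $\alpha$ be the value of this game. With forwarding probabilities at least $\delta$, every equilibrium needs a ratio of at least $\delta q^{-\alpha}$. If $\alpha<1$ and $\delta\le1/2$, this is attained up to a factor that does not depend on $q$ (Theorem 10). Every rational $\alpha\in(0,1)$ occurs, and the best exponent for direct reciprocity is $1/2$.

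- **When a majority is enough.** Let $q=n^{-c}$ with $c>1$, and let the source have fanout at most $n/2$. If monitoring is spread evenly, the critical fraction of punishers is $1-1/c$ (Theorem 15). In particular, half of the in-neighbors can give nearly optimal effectiveness when $c<2$, and cannot avoid a polynomial ratio when $c>2$.

Section 2 reviews earlier work and Section 3 gives the model. Section 4 treats arbitrary monitors, and Section 5 applies the results to specific ones. Section 6 discusses limitations. The longer proofs are in the appendices.

## 2 Related Work

The closest work is [1], from which we take the game and the punishing strategies. We also use its idea of ending all reactions to a defection in the same stage. Its bounds concern given forwarding probabilities, or the limit in which all of them tend to 1. We optimize over the probabilities and allow arbitrary sets of punishers. The same authors later sustained any fanout on the complete graph by using cryptography and a trusted mediator [2]. There, all nodes take part in each punishment, so the question studied here does not arise.

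BAR Gossip [3] enforces cooperation through pairwise exchanges, whereas LiFTinG [4] collects reports in order to expel free-riders. In economics, Wolitzky [5] relates sustainable cooperation to the monitoring network, and Jackson et al. [6] show how common neighbors support the exchange of favors. These works do not quantify how redundant delivery weakens a partial punishment.

In network reliability, packings of paths are a classical way to bound the probability of delivery from below [7]. Theorem 6 goes in the other direction, extracting a packing from a reliability guarantee. Its proof uses the inequality of Harris [8], and that of van den Berg and Kahn [9] in its directed form [10]. It combines them with Frank's sandwich theorem [11] and Edmonds' description of arborescences [12]. Lemma 5 is a standard kind of submodular argument, in the spirit of polymatroidal flows [13]. The reliability estimate for logarithmic fanout in Appendix C is also standard; see [14].

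## 3 Model

We follow [1], with one notation for both public and private monitoring.

### 3.1 System Model

The overlay is a simple directed graph $G$ on $V=\mathcal N\cup\{s\}$, with $n=|\mathcal N|$ nodes, $m$ links and maximum in-degree $\Delta$. The source $s$ has no incoming links and has a path to every node. Node $i$ has out-neighbors $\mathcal N_i$ and in-neighbors $\mathcal N_i^{-1}$, which may include $s$. We write $E$ for the set of links that do not leave $s$, and assume $E\ne\emptyset$. All paths are simple.

A profile $p$ gives each link $(i,j)$ a probability $p_i[j]$, with $p_s[j]<1$. Links are *open* independently with these probabilities, and a node receives the message if an open path leads to it from $s$. The fanout of $i$ is $\bar p_i=\sum_j p_i[j]$.

Let $q_i[p]$ be the probability that $i$ misses the message. Let $q_i[p|S]$ be the same probability after the links from $S$ into $i$ are removed. Both are positive, since all links of the source may be closed.

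A *tree* is a spanning arborescence of $G$ rooted at $s$. The parent of $i$ in a tree $T$ is $T(i)$.

### 3.2 Monitoring Mechanism

Node $i$ *defects* from $j$ if it uses a lower probability on $(i,j)$ than the protocol prescribes. A defection in stage $t$ is heard by $k\in V$ at the end of stage $t+d_k[i,j]$. The delays are common knowledge, may be infinite, and satisfy $d_i[i,j]=d_j[i,j]=0$. Let $\bar d$ be the largest finite delay. The *punishers* of $(i,j)\in E$ are
$$S[i,j]=\{k\in\mathcal N_i^{-1}: d_k[i,j]<\infty\}.$$

Public monitoring with reaction sets corresponds to delay $0$ inside the reaction set and $\infty$ outside it. Our proofs are unaffected if the remaining nodes observe the signal and ignore it.

### 3.3 Game Theoretical Model

In each stage, node $i$ chooses its forwarding probabilities and obtains
$$u_i[p]=(1-q_i[p])(\beta_i-\gamma_i\bar p_i).$$
It discounts the future by $\omega_i\in(0,1)$. We write $r_i=\beta_i/\gamma_i$ and measure its utility in units of $\gamma_i$. The source always follows the protocol.

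A *punishing profile* has a *nominal* profile $p$, positive on every link. The probability prescribed on a link $(k,l)$ depends only on the defections that both $k$ and $l$ have heard and whose reaction period has not ended. If there are none, it is nominal. If one of them is by $l$, or is a defection of $k$ from $l$, it is zero. Otherwise it may be any positive value.

In the *persistent deviation* at $(i,j)$, node $i$ uses probability $0$ towards $j$, and its nominal probabilities elsewhere, in every stage.

**Definition 1.** A punishing profile is *targeted* if the following holds for every $(i,j)\in E$, in every stage of the persistent deviation at $(i,j)$. On each path from $s$ to $i$ whose last link comes from outside $S[i,j]$, every link has at least its nominal probability.

This condition is automatic in the settings of the negative results of [1].

**Proposition 2.** *A punishing profile is targeted in each of the following cases.*

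1. *Reactions to defections of a node $i$ never raise a link leaving $i$ above its nominal probability, and lower only links incident to $i$. This includes every profile with direct reciprocity, where only $i$ and $j$ hear of a defection on $(i,j)$.*
2. *The monitor is private in the sense of [1]. That is, a node $k\neq i$ hears of defections on $(i,j)$ only if it is reachable from $j$ in $G-i$, and every in-neighbor of $i$ so reachable does hear of them. The source may hear all accusations or none.*

*Proof.* In the first case, the deviation triggers accusations only on $(i,j)$. In the second, every reaction stays in the region reachable from $j$, and a path through that region enters $i$ from a punisher. (Complete proof in Appendix B.1.) ∎

Our lower bounds hold for Nash equilibria. Our constructions are *belief-free* equilibria [15]: no player gains by deviating after any history, even if it is told the whole history. They are therefore subgame perfect under public monitoring, and sequentially rational under private monitoring for every belief system.

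### 3.4 Effectiveness

We study the best effectiveness that is compatible with a given reliability.

**Definition 3.** For $q,\delta\in(0,1)$, consider the targeted profiles whose nominal probabilities satisfy $q_i[p]\le q$ for all $i$, and $p_i[j]\ge\delta$ for all $(i,j)\in E$. The *critical ratio* $\rho_\delta(q)$ is the infimum of the values $r$ for which one of these profiles is a Nash equilibrium, for some discount factors, when every $r_i$ equals $r$.

The floor $\delta$ ensures that the links of the overlay are actually used. Without it, the designer could in effect replace $G$ by a subgraph.

## 4 Arbitrary Monitors

We first bound the damage that a set of punishers can cause. We then give a necessary and a sufficient condition for equilibrium, and combine the results.

### 4.1 An Epidemic is as Robust as a Random Tree

Fix $q\in(0,1)$ and a profile $p$ with $q_i[p]\le q$ for all $i$. For $Y\subseteq V\setminus\{i\}$, define
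$$f_i(Y)=\frac{\ln q_i[p|V\setminus Y]}{\ln q}.$$
Thus $i$ misses the message with probability $q^{f_i(Y)}$ when only the members of $Y$ serve it.

Call a set function a *polymatroid function* if it is nondecreasing, submodular and zero on $\emptyset$.

**Lemma 4.** *Each $f_i$ is a polymatroid function, and*
$$\sum_{i\in X}f_i(V\setminus X)\ge1\qquad\text{for every nonempty }X\subseteq\mathcal N.\tag{1}$$

*Proof.* After $i$ is split into one sink per incoming link, submodularity is the inequality of [10]. Condition (1) follows from Harris' inequality, because $X$ is missed if none of its members is served from outside $X$. (Complete proof in Appendix A.1.) ∎

The next lemma replaces these functions by additive ones. For a vector $w$, we write $w(Y)=\sum_{k\in Y}w(k)$.

**Lemma 5.** *For any polymatroid functions $(f_i)_{i\in\mathcal N}$ satisfying (1), there are nonnegative vectors $w_i$ such that $w_i(Y)\le f_i(Y)$ for all $i$ and $Y$, and the family $(w_i)$ also satisfies (1).*

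*Proof.* When the other functions are fixed, (1) is a supermodular lower bound on $f_i$. The sandwich theorem places an additive function between the two, and we repeat this for each node. (Complete proof in Appendix A.2.) ∎

We use Edmonds' theorem in the following form [12]. Suppose nonnegative link weights put total weight at least 1 on the links entering each nonempty $X\subseteq\mathcal N$. Then some random tree contains each link with probability at most its weight.

**Theorem 6.** *If $q_i[p]\le q<1$ for all $i$, then there is a random tree $T$ such that, for every node $i$ and every $S\subseteq V$,*
$$q_i[p|S]\le q^{\Pr[T(i)\notin S]}.$$

*Proof.* Take the vectors $w_i$ given by Lemmas 4 and 5. If $(k,i)$ is not a link, then $w_i(k)\le f_i(\{k\})=0$. Give each link $(k,i)$ the weight $w_i(k)$. By (1) and Edmonds' theorem, there is a random tree with $\Pr[T(i)=k]\le w_i(k)$. For $Y=V\setminus(S\cup\{i\})$, we get
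$$\Pr[T(i)\notin S]\le w_i(Y)\le f_i(Y).$$
The claim follows because $q_i[p|S]=q^{f_i(Y)}$. ∎

A union bound over cuts gives a similar statement with an extra factor $2^n$. That version is vacuous when $q$ is a constant or an inverse polynomial in $n$, which is the usual range for gossip.

### 4.2 Conditions for Equilibrium

A link can be enforced only if its punishers can make the defector miss enough messages.

**Lemma 7.** *If a targeted profile is a Nash equilibrium, then, for every $(i,j)\in E$,*
$$r_i\ge\bar p_i\qquad\text{and}\qquad r_i\ge\frac{p_i[j]}{q_i[p|S[i,j]]}.$$

*Proof.* Conforming yields $(1-q_i[p])(r_i-\bar p_i)$ per stage, where $q_i[p]<1$. Never forwarding yields at least $0$, so $r_i\ge\bar p_i$.

Let $q'=q_i[p|S[i,j]]$. By Definition 1, during the persistent deviation $i$ receives each message with probability at least $1-q'$. Hence
$$(1-q_i[p])(r_i-\bar p_i)\ge(1-q')(r_i-\bar p_i+p_i[j]).\tag{2}$$
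The left side is at most $r_i-\bar p_i$. Rearranging gives $p_i[j]\le q'(r_i-\bar p_i+p_i[j])\le q'r_i$. ∎

For the converse, fix an integer $H>\bar d$ and define a profile $\sigma[p,H]$. A defection on $(i,j)$ in stage $t$ switches off:

- the link $(i,j)$, in stages $t+1,\dots,t+H$;
- each link $(k,i)$ with $k\in S[i,j]$, in stages $t+d_k[i,j]+1,\dots,t+H$.

A link that is not switched off has its nominal probability. This is a punishing profile, and it is targeted by Proposition 2.

Fix a history and call the next stage $0$. Let $D\neq\emptyset$ be a set of out-neighbors of $i$ whose links from $i$ are on. Put $p_i[D]=\sum_{j\in D}p_i[j]$ and $S[i,D]=\bigcup_{j\in D}S[i,j]$.

Let $a_t$ be the probability that $i$ receives a message in stage $t$ if everyone conforms. Let $a'_t$ be this probability if $i$ defects from exactly $D$ in stage $0$ and there is no other deviation.

**Lemma 8.** *Under $\sigma[p,H]$, we have $a'_0=a_0$, $a'_t\le a_t$, $a_H=1-q_i[p]$ and $a'_H=1-q_i[p|S[i,D]]$. Suppose that, for every history, $i$ and $D$,*
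$$\Gamma:=\sum_{t=0}^{H}\Big(a'_t\,p_i[D]-(a_t-a'_t)(r_i-\bar p_i)\Big)<0.\tag{3}$$
*Then $\sigma[p,H]$ is a belief-free equilibrium for all discount factors close enough to 1.*

*In particular, suppose $q_i[p|S[i,j]]-q_i[p]\ge\lambda>0$ for all $(i,j)\in E$. Then the conclusion holds for $H=\bar d+1$ whenever every node satisfies*
$$r_i>\bar p_i+(\bar d+2)\,\bar p_i/\lambda.\tag{4}$$

*Proof.* Each term of $\Gamma$ bounds the gain of $i$ in one stage. By stage $H$ all older reactions have ended, so the new punishment has its full effect whatever the history. (Complete proof in Appendix B.2.) ∎

### 4.3 The Rate is the Value of a Tree Game

**Definition 9.** The *exponent* of a graph and a monitor is
$$\alpha=\min_T\ \max_{(i,j)\in E}\ \Pr[T(i)\notin S[i,j]],$$
where the minimum is over random trees.

By Edmonds' theorem, this is a linear program whose cut constraints can be checked by minimum cut computations. Hence $\alpha$ is rational and computable in polynomial time.

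**Theorem 10.** *Let $0<q<1$ and $0<\delta\le1/2$. If $\alpha<1$, then*
$$\delta\,q^{-\alpha}\ \le\ \rho_\delta(q)\ \le\ (\bar d+3)(2m)^{\Delta}\,q^{-\alpha},$$
*and the upper bound is achieved by a belief-free equilibrium. If $\alpha=1$, no targeted profile is a Nash equilibrium.*

*Proof.* For the lower bound, take an equilibrium as in Definition 3 and apply Theorem 6 to its nominal profile. Some $(i,j)\in E$ has $\Pr[T(i)\notin S[i,j]]\ge\alpha$, so $q_i[p|S[i,j]]\le q^\alpha$. Lemma 7 gives $r_i\ge\delta q^{-\alpha}$.

For the upper bound, take a random tree that attains $\alpha$, and let $w(e)$ be the probability that it contains the link $e$. Put $\eta=1/(2m)$, and give $e$ the nominal probability
$$1-\eta\,q^{w(e)}\ \ge\ 1/2.$$
If some node is missed, then the set $C$ of links from reached to unreached vertices is entirely closed. Every tree meets $C$, so $w(C)\ge1$. A union bound gives
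$$q_i[p]\le\sum_{C:\,w(C)\ge1}\eta^{|C|}q^{w(C)}\le q\big((1+\eta)^m-1\big)\le q(\sqrt e-1)<q.$$

Now fix $(i,j)\in E$. Since $\alpha<1$, some path $P$ from $s$ to $i$ ends with a link from $S[i,j]$. This path is open with probability at least $(1-\eta)^m\ge1/2$.

At most $\Delta-1$ links enter $i$ from outside $S[i,j]$. Their total weight is at most $\alpha$, and none lies on $P$. If they are all closed and $P$ is open, then $i$ receives the message, but only through its punishers. Therefore
$$q_i[p|S[i,j]]-q_i[p]\ge\lambda:=\tfrac12\,\eta^{\Delta-1}q^\alpha .$$
Since $\bar p_i<m$, condition (4) holds whenever $r_i\ge(\bar d+3)(2m)^\Delta q^{-\alpha}$.

Finally, let $\alpha=1$. Some link $(i,j)$ has $T(i)\notin S[i,j]$ in every tree, since otherwise mixing one suitable tree per link would give $\alpha<1$. Every path from $s$ extends to a tree, so no path from $s$ to $i$ ends with a link from $S[i,j]$. Thus $q'=q_i[p]$, and (2) fails. ∎

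## 5 Specific Monitors

### 5.1 One Punisher per Node can be Sufficient

Theorem 10 identifies the monitors whose effectiveness does not deteriorate with the reliability.

**Corollary 11.** *For fixed $G$, monitor and $\delta\le 1/2$, the ratio $\rho_\delta(q)$ stays bounded as $q\to0$ if and only if there is a tree in which every parent hears all accusations against its children.*

*Proof.* The ratio is bounded exactly when $\alpha=0$. This holds exactly when some tree has $T(i)\in S[i,j]$ for all $(i,j)\in E$. ∎

Full indirect reciprocity is therefore not needed for a bounded ratio. This is consistent with the theorem in [1, Section 5.7], where *all* probabilities tend to 1. In our construction, only those on the tree do.

### 5.2 Every Rational Rate Occurs

As in [1], a graph is *redundant* if removing any one node leaves all the others reachable from $s$. On such graphs, the decay can have any rational exponent strictly between 0 and 1.

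**Corollary 12.** *For all integers $1\le a<b$, some redundant graph has $\alpha=1-a/b$ under private monitoring, with a source that hears no accusations.*

*Proof.* Take a node $z$ and nodes $k_t,j_t$ for $t\in\mathbb Z_b$. For each $t$, the links are
$$s\to k_t,\qquad s\to j_t,\qquad k_t\to z,\qquad z\to j_t,\qquad j_t\to k_t,\dots,k_{t+a-1}.$$
This graph is redundant. We have $S[z,j_t]=\{k_t,\dots,k_{t+a-1}\}$. In any tree, the parent of $z$ lies in exactly $a$ of these $b$ sets, so $\alpha\ge1-a/b$.

Conversely, choose $u\in\mathbb Z_b$ uniformly. Use the tree with links $s\to k_u\to z$, all links $z\to j_t$, and $j_t\to k_t$ for $t\ne u$. The probability that the parent is not a punisher is $1-a/b$ for links leaving $z$. It is $0$ for links leaving $j_t$, and $1/b\le1-a/b$ for links leaving $k_t$. ∎

### 5.3 One Hop is not Enough

Suppose that the links in $E$ come in opposite pairs. A monitor has *radius* $h$ if an accusation of $j$ against $i$ reaches exactly the nodes within distance $h$ of $j$ in $G-i$, besides $i$ itself. Radius $0$ with an uninformed source is direct reciprocity. For $h\ge1$, we let the source hear every accusation.

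**Corollary 13.**

1. *With direct reciprocity, $\alpha\ge1/2$, and $\alpha\ge1-1/|\mathcal N_i|$ for every node $i$ that has a neighbor. If $G$ comes from a $d$-regular, $d$-edge-connected undirected graph on $V$ in which some node is not adjacent to $s$, then $\alpha=1-1/d$.*
2. *With radius 1, if some node is at distance at least 3 from $s$, then $\alpha\ge1/\Delta$.*
3. *Replace each node of an overlay by a clique of $t\ge2$ copies, and each link by all links between the corresponding copies. The resulting overlay has $\alpha\le1/t$ with radius 1, and $\alpha=0$ with radius 2.*

*Proof.* (1) Here $S[i,j]=\{j\}$. The events $T(i)=j$ and $T(j)=i$ are disjoint, and so are the events $T(i)=j$ for distinct $j$. This gives both lower bounds. In the regular case, the weights $1/d$ satisfy Edmonds' condition and sum to 1 at each node. Hence some random tree has $\Pr[T(i)=k]=1/d$ on every link.

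(2) Let $j$ be the distant node, and put $B=\{j\}\cup\mathcal N_j$. In any tree, let $i$ be the first node of $B$ on the path from $s$ to $j$. Its parent is outside $B$ and is not $s$. So $i\in\mathcal N_j$ and $T(i)\notin S[i,j]$. For a random tree, one of these at most $\Delta$ events has probability at least $1/\Delta$.

(3) Choose a uniform leader in each clique. Join the leaders along a tree of the original overlay, and attach the other copies to their leader. Every neighbor of a non-leader is equal or adjacent to its leader, so $\alpha\le1/t$. With radius 2, any two neighbors of $i$ communicate through another copy of $i$, so all in-neighbors punish. ∎

For example, take a ring through the source, with probability $1-\sqrt q$ on the two source links and $1$ elsewhere. Then $q_i[p]=q$ and $\lambda=\sqrt q-q$. By (4), direct reciprocity works for every ratio above $2+4/(\sqrt q-q)$, whatever the size of the ring. So large probabilities improve the $1/q$ of [1] to order $q^{-1/2}$, and for fixed $\delta$ no overlay does better.

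For radius 1, part 3 applied to a path gives $\alpha\le3/(\Delta+1)$. Thus part 2 is tight within a factor 3.

### 5.4 A Majority is Sufficient down to $q=n^{-2}$

Corollary 11 places all the monitoring of a node on one in-neighbor. We now require this work to be shared.

**Definition 14.** A monitor has *load at most $\theta$* under $p$ if, for every node $i$ and every $k\in\mathcal N_i^{-1}$,
$$\sum_{j:\,k\in S[i,j]}p_i[j]\le\theta\,\bar p_i .$$

The following theorem needs no floor $\delta$. Recall from Lemma 7 that no ratio below $\bar p_i$ is possible.

**Theorem 15.** *Fix $c>1$ and $\theta\in(0,1)$. Let $n$ be sufficiently large.*

1. *On any overlay with $n$ nodes, consider a targeted Nash equilibrium with load at most $\theta$, source fanout $\bar p_s\le n/2$, and $q_i[p]\le n^{-c}$ for all $i$. Then some node has*
$$r_i\ge\tfrac14\,n^{c(1-\theta)-1}.$$
2. *Suppose $\theta>1-1/c$, and fix $\xi>0$ before choosing $n$. On the complete overlay, give every link the probability $(c\ln n+1)/n$. Then $q_i[p]\le n^{-c}$ for all $i$. There is a monitor with load at most $\theta$, and at most $\theta n$ punishers per link, that admits a targeted belief-free equilibrium whenever every $r_i\ge(1+\xi)\bar p_i$ and the players are sufficiently patient.*

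*Proof.* (1) The number of nodes reached is at most the number of open links. Taking expectations gives $3n/4\le\bar p_s+\sum_i\bar p_i$, so some node $i$ has $\bar p_i\ge1/4$. By Lemma 7 and Theorem 6, every $j\in\mathcal N_i$ satisfies
$$\ln r_i\ge\ln p_i[j]+\Pr[T(i)\notin S[i,j]]\cdot c\ln n .$$
Average these inequalities with weights $\pi_j=p_i[j]/\bar p_i$. The entropy of $\pi$ is at most $\ln n$, so the first term averages to at least $\ln(\bar p_i/n)$. The load condition, applied to each possible parent, gives $\sum_j\pi_j\Pr[T(i)\in S[i,j]]\le\theta$. Hence $r_i\ge(\bar p_i/n)\,n^{c(1-\theta)}$.

(2) Choose the punishers at random. Dropping a few links saves $n^{-1+o(1)}$ per stage, which is less than the loss that their punishers cause. Dropping many links alerts almost every in-neighbor. In both cases (3) holds. (Complete proof in Appendix C.) ∎

## 6 Discussion and Future Work

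For targeted punishments, the number of in-neighbors that hear an accusation does not by itself determine the rate. What matters is whether the reliability of all nodes can be routed through informed parents at the same time. The exponent $\alpha$ measures this, and it can be computed from the overlay and the monitor.

The results have three main limitations. First, public monitoring with arbitrary reaction sets also allows strategies that are not targeted. These may degrade links between innocent nodes or demand extra forwarding from the defector, and our lower bounds do not cover them. Second, the bounds of Theorem 10 differ by a factor that is polynomial in $m$ only for bounded in-degree, and we do not know the best dependence on the graph. Third, as in [1], players are patient, monitoring is perfect, and accusations are relayed faithfully. It would be interesting to know how false accusations change the exponent.

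## Appendix A. Epidemic Model

We use three published results.

- **Harris [8].** If links are open independently and $A_1,\dots,A_k$ are decreasing events, then $\Pr[\bigcap_lA_l]\ge\prod_l\Pr[A_l]$.
- **Van den Berg, Häggström and Kahn [10, Theorem 3.1 and (17)].** In a directed graph with independently open links, let $R_X$ be the event that $s$ reaches no vertex of $X$. For all vertex sets $X,X'$ not containing $s$,
$$\Pr[R_X]\Pr[R_{X'}]\le\Pr[R_{X\cup X'}]\Pr[R_{X\cap X'}].$$
- **Frank [11].** Let $f$ be submodular and $g$ supermodular on the subsets of a finite set, with $g\le f$ and $f(\emptyset)=g(\emptyset)=0$. Then some real vector $x$ satisfies $g(Y)\le x(Y)\le f(Y)$ for all $Y$.

### A.1 Proof of Lemma 4

Let $A_i(Y)$ be the event that no open path from $s$ to $i$ ends with a link from $Y$. This event is decreasing, and $\Pr[A_i(Y)]=q^{f_i(Y)}$. It follows that $f_i(\emptyset)=0$ and that $f_i$ is nondecreasing.

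For submodularity, delete $i$ from $G$. For each $k\in\mathcal N_i^{-1}$, add a sink $i_k$ and a link $(k,i_k)$ with probability $p_k[i]$. A path to $i$ uses no link leaving $i$. Hence $\Pr[A_i(Y)]$ is the probability that $s$ reaches none of the sinks $i_k$ with $k\in Y$. By [10],
$$\Pr[A_i(Y)]\Pr[A_i(Y')]\le\Pr[A_i(Y\cup Y')]\Pr[A_i(Y\cap Y')].$$
Taking logarithms and dividing by $\ln q<0$ shows that $f_i$ is submodular.

Now let $X\subseteq\mathcal N$ be nonempty. If an open path from $s$ meets $X$, its first node $i$ in $X$ is entered from $V\setminus X$, so $A_i(V\setminus X)$ fails. By Harris' inequality,
$$q^{\sum_{i\in X}f_i(V\setminus X)}=\prod_{i\in X}\Pr[A_i(V\setminus X)]\le\Pr\Big[\bigcap_{i\in X}A_i(V\setminus X)\Big]\le\Pr[R_X]\le q .$$
This is (1). ∎

### A.2 Proof of Lemma 5

A nonnegative additive function is a polymatroid function. It is therefore enough to replace a single $f_i$ while preserving (1).

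For $X\subseteq V$ and $k\in\mathcal N$, put $h_k(X)=f_k(V\setminus X)$ if $k\in X$, and $h_k(X)=0$ otherwise. To see that $h_k$ is submodular, take two sets $X$ and $X'$.

- If $k$ lies in both, use the submodularity of $f_k$.
- If $k$ lies in neither, all four terms vanish.
- If $k\in X\setminus X'$, the inequality reads $f_k(V\setminus X)\ge f_k(V\setminus(X\cup X'))$, which holds by monotonicity.

Put also $h_s(X)=1$ if $s\in X$, and $h_s(X)=0$ otherwise. This function is additive. For $Y\subseteq V\setminus\{i\}$, define
$$g(Y)=1-\sum_{k\in V\setminus\{i\}}h_k(V\setminus Y).$$
Then $g$ is supermodular, and $g(\emptyset)=1-h_s(V)=0$. If $s\notin Y$, then $g(Y)\le0\le f_i(Y)$. If $s\in Y$, then $g(Y)\le f_i(Y)$ is exactly (1) for $X=V\setminus Y$.

Frank's theorem gives a vector $x$ with $g\le x\le f_i$. Let $w_i(k)=\max(x(k),0)$. With $Y^+=\{k\in Y:x(k)>0\}$, we have
$$g(Y)\le x(Y)\le w_i(Y)=x(Y^+)\le f_i(Y^+)\le f_i(Y).$$
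Since $w_i\ge g$, replacing $f_i$ by $w_i$ preserves (1) for the sets that contain $i$. The other sets do not involve $f_i$. ∎

## Appendix B. Punishing Strategies

### B.1 Proof of Proposition 2

Consider the persistent deviation at $(i,j)$. All other players conform, so only $i$ defects.

*Case 1.* The probability prescribed to $i$ on a link never exceeds the nominal one, so $i$ defects only from $j$. An in-neighbor outside $S[i,j]$ therefore hears nothing and keeps its link to $i$ nominal. The earlier links of a path to $i$ are not incident to $i$, so they are not lowered.

Under direct reciprocity, a defection of $i$ from $l$ affects only the links between $i$ and $l$, which are set to zero. The hypothesis of this case thus holds.

*Case 2.* Let $R$ be the set of nodes reachable from $j$ in $G-i$, and put $U=\mathcal N\setminus(R\cup\{i\})$. We show by induction on the stage that $i$ defects only from members of $R$. No node of $U$ hears of such a defection, so every link with an endpoint in $U$ is prescribed its nominal probability. In particular, $i$ does not defect from a member of $U$ in the next stage.

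A path from $s$ to $i$ that meets $R$ stays in $R$ until its last link. That link comes from $R\cap\mathcal N_i^{-1}\subseteq S[i,j]$. So a path whose last link comes from outside $S[i,j]$ has all its inner nodes in $U$. If it has an inner node, all its links are nominal. Otherwise it is the single link $(s,i)$, with $s\notin S[i,j]$. The source then hears no accusations, and this link is nominal too. ∎

### B.2 Proof of Lemma 8

The links leaving $i$ do not affect whether $i$ receives a message, so $a'_0=a_0$. After stage $0$, neither continuation contains a defection. The deviation only switches off additional links, namely links from $i$ to $D$ and from $S[i,D]$ to $i$. Hence $a'_t\le a_t$, and the two continuations coincide after stage $H$.

Reactions to defections made before stage $0$ end by stage $H-1$. Since $H>\bar d$, all members of $S[i,D]$ punish in stage $H$. This gives the stated values of $a_H$ and $a'_H$.

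Consider any action of $i$ in stage $0$, followed by conformity. If the action is not a defection, it costs at least as much as conforming and changes nothing later. Otherwise, let $D$ be the set from which $i$ defects. Let $b_t$ and $b'_t$ be its fanouts in stage $t$ without and with the deviation. Then $b_t\le\bar p_i$ and $b_t-b'_t\le p_i[D]$. The gain in stage $t$ is
$$\begin{aligned}a'_t(r_i-b'_t)-a_t(r_i-b_t)&=a'_t(b_t-b'_t)-(a_t-a'_t)(r_i-b_t)\\&\le a'_t\,p_i[D]-(a_t-a'_t)(r_i-\bar p_i).\end{aligned}$$

These bounds depend on the history only through the defections of the last $H$ stages, so there are finitely many cases. If (3) holds in all of them, the discounted sums are also negative when $\omega_i$ is close enough to 1. No one-stage deviation, pure or mixed, is then profitable after any full history.

Against the fixed strategies of the others, a player who sees the full history faces a discounted decision problem with bounded payoffs. By the one-deviation principle [16], conforming is optimal in that problem after every history. Conforming uses only the player's own signals, so the profile is a belief-free equilibrium.

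Finally, let $H=\bar d+1$ and assume (4). Then $r_i>\bar p_i$, so every subtracted term in (3) is nonnegative. Also $a_H-a'_H\ge\lambda$. Therefore
$$\Gamma\le(\bar d+2)\bar p_i-\lambda(r_i-\bar p_i)<0.\qquad∎$$

## Appendix C. Proof of Theorem 15, Part 2

Write $x=(c\ln n+1)/n$ for the common link probability, and $\bar p=(n-1)x$. Each node has $n$ incoming links, one of them from the source.

**Reliability.** Suppose the set of unreached nodes consists of $i$ and $y$ others. Then all $(y+1)(n-y)=n+y(n-1-y)$ links entering this set are closed. Hence
$$q_i[p]\le e^{-xn}\sum_{y=0}^{n-1}\binom{n-1}{y}e^{-xy(n-1-y)}.$$
The terms $y=0$ and $y=n-1$ contribute 2 to the sum. For the others, by symmetry it is enough to consider $1\le y\le(n-1)/2$.

Fix $\kappa>0$ with $c(1-2\kappa)>1$. For large $n$, a term with $y\le\kappa n$ is at most $n^{(1-c(1-2\kappa))y}$, and these terms sum to $o(1)$. The terms with $y>\kappa n$ sum to at most $2^ne^{-x\kappa n(n-1)/2}=o(1)$. So
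$$q_i[p]\le(2+o(1))\,e^{-1}n^{-c}\le n^{-c}.$$

**Monitor.** Fix $1-1/c<\theta_1<\theta_2<\theta$, and put $z=\lceil\ln^2n\rceil$. Let $S[i,j]$ contain $j$, and each node of $\mathcal N\setminus\{i,j\}$ independently with probability $\theta_2$. Punishers hear without delay, and the source hears nothing. With probability tending to 1, the following properties hold for every $i$.

- (a) For every $j$, we have $\theta_1n\le|S[i,j]|\le\theta n$.
- (b) Each node lies in at most $\theta(n-1)$ of the sets $S[i,j]$.
- (c) If $|D|\ge z$, then fewer than $z$ nodes of $\mathcal N\setminus\{i\}$ lie outside $S[i,D]$.

Properties (a) and (b) follow from Chernoff bounds and a union bound over $O(n^2)$ events. A failure of (c) requires a node $i$ and disjoint $z$-sets $D,K\subseteq\mathcal N\setminus\{i\}$ with $K\cap S[i,D]=\emptyset$. This has probability at most $n^{2z+1}(1-\theta_2)^{z^2}=o(1)$. Fix a monitor with all three properties. By (b), its load is at most $\theta$.

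**Equilibrium.** Let $H=\lceil1/\xi\rceil+1$. We verify (3) for $\sigma[p,H]$, using $r_i-\bar p\ge\xi\bar p$. All estimates are uniform in the history, $i$ and $D$.

Suppose first that $|D|<z$. By (a), at most $(1-\theta_1)n$ links into $i$ remain on in stage $H$. Hence
$$a_H-a'_H\ge(1-x)^{(1-\theta_1)n}-n^{-c}=n^{-c(1-\theta_1)+o(1)}.$$
Since $zx=n^{-1+o(1)}$ and $c(1-\theta_1)<1$, for large $n$ we obtain
$$\Gamma\le(H+1)zx-\xi\bar p\,n^{-c(1-\theta_1)+o(1)}<0 .$$

Suppose now that $|D|\ge z$. By (c), at most $z$ links into $i$ are on in stages $1,\dots,H$, counting the link from the source. So $a'_t\le zx=o(1)$ in these stages.

There are no delays, so under conformity no further link is switched off after stage $0$. Hence $a_t\ge a_0$ for all $t$, and $a_H\ge1-n^{-c}$. It follows that
$$\frac{\Gamma}{\bar p}\le a_0+Hzx-\xi\big((H-1)a_0+1-n^{-c}-Hzx\big)\le-\xi+o(1),$$
where the last step uses $\xi(H-1)\ge1$. Thus (3) holds in both cases for large $n$, and Lemma 8 completes the proof. ∎
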